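# Large-Entry Attention and Its Gradient Beyond the $n^{2-\Theta(1/d)}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Every training step of a large language model evaluates attention and differentiates it. Alman and Song showed that both tasks take almost linear time when the entries are small. For large entries, the best known algorithms on $n$ tokens in head dimension $d$ take time $n^{2-\Theta(1/d)}$. A bound of the same form has stood for decades for maximum inner product, furthest pair, bichromatic closest pair and Hopcroft's problem.

We improve the dependence on $d$ almost exponentially. For arbitrary $O(\log n)$-bit entries, we compute attention and its loss gradient to accuracy $1/\mathrm{poly}(n)$ in randomized time
$$n^{2-1/(\log d)^{O(\log\log d)}}.$$
This holds for every $d$ from a constant up to $\mathrm{polylog}(n)$. We solve the four geometric problems exactly in the same time for integer coordinates of polynomial size. Saving $\omega(1/\log d)$ in the exponent throughout this range would improve the best known algorithm for Orthogonal Vectors.

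## 1 Introduction

Large language models (LLMs) are trained by repeating two operations. A forward computation evaluates the attention layers, and a backward computation finds the gradient of a loss. Done directly, each examines all $n^2$ pairs of tokens.

Alman and Song [AS23, AS24] showed that the size of the entries decides whether this can be avoided. In head dimension $d=O(\log n)$, entries of size $o(\sqrt{\log n})$ allow $n^{1+o(1)}$ time for both operations. For larger entries they gave $n^{2-o(1)}$ lower bounds from the Strong Exponential Time Hypothesis (SETH). A refutation of SETH has since been announced (see [Gas26]), but attention remains hard under the Orthogonal Vectors Hypothesis (OVH).

These lower bounds leave open how much can be saved when the entries are large. Gupta, Huang, Saha, Xu and Ye [GHS+25] obtained time $\widetilde O(n^{2-1/d})$ for constant $d$. They observed that a substantial improvement would also improve the classical $n^{2-\Theta(1/d)}$ algorithms for maximum inner product. Huang and Chen [HC26] recently matched those algorithms. When $d=\Theta(\log n)$, a saving of $n^{\Theta(1/d)}$ is only a constant factor.

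We show that, in the $O(\log n)$-bit model of [AS24], the saving in the exponent can be far larger than $1/d$.

- For every sufficiently large constant $d$, we improve polynomially on the known algorithms for attention and its gradient.
- For $d=O(\log n)$, and indeed for polylogarithmic $d$, we save a factor $n^{1/(\log\log n)^{O(\log\log\log n)}}$.
- The improvement carries over to the geometric problems that formed the barrier. To our knowledge, it is the first improvement of their $\Theta(1/d)$ saving in fixed dimension for coordinates of polynomial size.

### 1.1 Problem Definition

Fix a constant $a\ge 1$ and put $b=\lceil a\log n\rceil$. Every input entry is an integer multiple of $2^{-b}$ of absolute value at most $2^b$. We assume $d\le\log^a n$. The function $\exp$ acts entrywise, and $\|\cdot\|_\infty$ is the largest absolute value of an entry.

**Definition 1.1 (Attention computation).** Given $Q,K,V\in\mathbb R^{n\times d}$, let
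$$f(Q,K):=\mathrm{diag}\big(\exp(QK^\top/d)\mathbf 1_n\big)^{-1}\exp(QK^\top/d).$$
Output $T$ with $\|T-f(Q,K)V\|_\infty\le n^{-a}$.

**Definition 1.2 (Attention loss gradient computation [AS24]).** Given $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$, let
$$L(X):=0.5\,\|f(A_1X,A_2)A_3Y-E\|_F^2 .$$
Output $\widetilde g$ with $\|\widetilde g-\mathrm dL/\mathrm dX\|_\infty\le n^{-a}$.

### 1.2 Main Results

Throughout, $\delta(a,d)$ denotes a quantity
$$\delta(a,d)=2^{-A(\log\log(4ad))^2},$$
where $A$ is an absolute constant that may differ between statements. For fixed $a$ and large $d$, this is $1/(\log d)^{O(\log\log d)}$.

**Theorem 1.3 (Main result, informal version of Theorems E.2 and E.3).** Attention computation and attention loss gradient computation can both be solved, with high probability, in time $O(n^{2-\delta(a,d)})$.

**Theorem 1.4 (Informal version of Corollary 5.1).** For $n$ points with integer coordinates in $[-n^a,n^a]^d$, maximum inner product, furthest pair, bichromatic closest pair and Hopcroft's problem can be solved exactly, with high probability, in time $O(n^{2-\delta(a,d)})$.

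The constant $A$ is very large, so the algorithms are of theoretical interest. Our exponent also depends weakly on the bit length, through $a$. The geometric algorithms remain the best known for small $d$ and for arbitrary real inputs.

**Roadmap.** Section 2 reviews related work, and Section 3 states the tools that we cite. Section 4 sketches the algorithm. Section 5 gives the geometric consequences and the limits to further improvement, and Section 6 concludes. The full proofs are in the Appendix.

## 2 Related Work

**Fine-grained Complexity.** The $n^{2-\Theta(1/d)}$ geometric bounds come from [Yao82, AESW91, Mat92]. Under OVH, these problems need $n^{2-o(1)}$ time in dimension $2^{O(\log^*n)}$ [Che20], and in every constructible superconstant dimension [SXY26]. The latter result uses number fields to encode Boolean vectors as integers. We use number fields in the opposite direction, in the spirit of the codes of [Len86, Gur03].

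For Boolean vectors of dimension $c\log n$, the polynomial method saves $1/O(\log c)$ in the exponent for Orthogonal Vectors [AWY15, CW16]. It saves $1/\widetilde O(\sqrt c)$ for exact nearest neighbors [ACW16].

**Cancellation Algorithms.** Our closest technical sources are the recent refutations of the 3SUM, APSP and Hyperclique hypotheses. Alman and Vassilevska Williams [AV26] showed that entries of a thin matrix product can be queried quickly after subquadratic preprocessing. Lemma B.1 is a statement of this kind, with a different proof and with the parameters that we need.

Fischer [Fis26] and Bringmann and Gorbachev [BG26] speed up hyperclique counting and $k$-wise matrix products for each constant $k$. We borrow two ideas from that line of work: swapping digits between indices, and summing over a bucket before subtracting its unwanted members. Lemma C.2 supplies the quasi-polynomial dependence on $k$ that our bound requires.

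**Fast Attention Computation and Transformer Training.** Hashing and sampling give fast attention under conditions on the data [ZHDK23, HJK+24]. Polynomial approximation handles small entries [AS23, AS24]. Our last two steps, from attention to halfspace sums and from the gradient to attention, follow [GHS+25].

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 state the facts that we use about matrix multiplication and number fields.

### 3.1 Notation

Logarithms are binary, and $[k]=\{1,\dots,k\}$. We write $\mathbf 1[\cdot]$ for an indicator and identify a predicate with its indicator. We work on the word RAM. The notation $\widetilde O$ hides factors polynomial in $\log n$.

### 3.2 Matrix Multiplication

**Fact 3.1 ([Str69]).** For $D\le M$, an $M\times D$ and a $D\times M$ integer matrix can be multiplied with $O(M^2D^{0.81})$ ring operations.

### 3.3 Backgrounds on Number Fields

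**Fact 3.2 (Class field towers with a split prime; see [Gur03]).** There are a prime $p_0$ and a constant $\varrho\ge 1$ with the following property. For every $\nu\in\{2,4,8,\dots\}$, there is a number field of degree $\nu$ with $|\mathrm{disc}|^{1/\nu}\le\varrho$ in which $p_0$ splits completely.

Let $\mathcal O$ be the ring of integers of such a field, and let $\mathrm N$ denote the ideal norm. Put $\|\xi\|_r=(\frac1\nu\sum_\iota|\iota(\xi)|^r)^{1/r}$, where $\iota$ ranges over the $\nu$ complex embeddings.

**Fact 3.3.**

1. $\|\xi\eta\|_1\le\|\xi\|_2\|\eta\|_2$.
2. Every nonzero $\xi$ in a fractional ideal $\mathfrak b$ has $\|\xi\|_2\ge\|\xi\|_1\ge \mathrm N(\mathfrak b)^{1/\nu}$.
3. For a nonzero ideal $\mathfrak b\subseteq\mathcal O$, every class of $\mathcal O/\mathfrak b$ has a representative with $\|\xi\|_2\le\varrho\,\mathrm N(\mathfrak b)^{1/\nu}$.

*Proof.* Part 1 is Cauchy–Schwarz, and Part 2 is the AM–GM inequality. For Part 3, view $\mathfrak b$ as a lattice under the Euclidean norm $\sqrt\nu\|\cdot\|_2$. Its dual is the complex conjugate of a fractional ideal of norm $(\mathrm N(\mathfrak b)|\mathrm{disc}|)^{-1}$. By Part 2, nonzero dual vectors have length at least $\sqrt\nu/(\varrho\,\mathrm N(\mathfrak b)^{1/\nu})$. By Banaszczyk's transference theorem [Ban93], the covering radius of a rank-$\nu$ lattice times the length of its shortest nonzero dual vector is at most $\nu$. ∎

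## 4 Proof Sketch for General Upper Bound

Everything reduces to one counting problem: for each integer vector $x_i$, count the vectors $y_j$ with $\langle x_i,y_j\rangle\ge0$. We split the columns $j$ into blocks of size $2^t$ and aim to spend only $2^{0.9t}$ time per row and block. The goal is to make $t/\log n$ as large as possible.

First, we write the halfspace predicate as a short sum of entrywise products $f_1\cdots f_k$ of Boolean matrices, with $k=O(\log d)$. Each $f_s$ has low rank modulo a prime power $Q_s>2^t$. Number fields keep $k$ independent of $n$.

A single $f_s$ could be summed over blocks by matrix multiplication modulo $Q_s$. The difficulty is that the $k$ moduli are powers of different primes. Expanding $f_1$ into its rank-one terms would remove it, but there are far more than $2^t$ such terms.

Second, we show that a low-rank matrix equals one product plus a few arrays, each of which ignores many index bits. If a group $\Gamma$ acts on the index pairs $w=(i,j)$, then
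$$F(w)=\sum_{\sigma\in\Gamma}F(\sigma w)-\sum_{\sigma\ne0}F(\sigma w).$$
The first sum is constant on orbits, so it can be stored compactly. Our group swaps bits between $i$ and $j$ according to an error-correcting code. This lets all terms of the second sum share one multiplication, because every unwanted cross term ignores many bits. We can now afford to expand each $f_s$, and the moduli disappear.

Third, we must sum products of $k+2$ arrays that ignore disjoint sets of bits. The same identity merges them in pairs. Each of the $O(\log k)$ rounds shrinks the ignored sets by a factor $\mathrm{poly}(k)$. When two arrays remain, we apply Strassen's algorithm.

Altogether we need $2^{O(\log^2k)}t$ index bits. We can therefore take $t=2^{-O((\log\log d)^2)}\log n$.

## 5 Geometric Problems and Limits to Improvement

**Corollary 5.1 (Formal version of Theorem 1.4).** Let $d\le\log^an$, and let $x_1,\dots,x_n,y_1,\dots,y_n$ be integer vectors in $[-n^a,n^a]^d$. In time $O(n^{2-\delta(a,d)})$ and with probability at least $1-1/n$, we can compute the following for all $i$:

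- $\max_j\langle x_i,y_j\rangle$,
- the largest and smallest of the values $\|x_i-y_j\|_2^2$,
- the number of $j$ with $\langle x_i,y_j\rangle=0$.

*Proof.* Appending one coordinate lets Theorem E.1 count the $j$ with $\langle x_i,y_j\rangle\ge z_i$, for any integer thresholds $z_i$ of $O(a\log n)$ bits. A simultaneous binary search gives all the maxima. The thresholds $0$ and $1$ give the last item. For distances, use
$$\|x-y\|_2^2=\langle(x,\|x\|_2^2,1),(-2y,1,\|y\|_2^2)\rangle. \qquad∎$$

Under OVH, no positive saving works for all constant $d$ [SXY26]. Moreover, Orthogonal Vectors reduces to attention (see [GHS+25]), and its best known saving in dimension $d=\log^2n$ is $\Theta(1/\log d)$ [AWY15]. So the exponent $O(\log\log d)$ in our saving $1/(\log d)^{O(\log\log d)}$ cannot be replaced by a constant below $1$ without a better algorithm for Orthogonal Vectors.

## 6 Conclusion

With large entries, the saving in the exponent for attention and its gradient decays at most quasi-polylogarithmically in the head dimension. The $1/d$ decay of geometric partitioning is therefore not inherent for $O(\log n)$-bit inputs. It remains open to reach a saving of $\Omega(1/\log d)$, to remove the dependence on the bit length, and to decide OVH itself.

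# Appendix

**Roadmap.** Section A introduces arrays and swap actions. Section B compresses a low-rank matrix. Section C sums products of matrices that have low rank modulo different numbers. Section D reduces halfspaces to such products. Section E proves the main results.

## A Preliminaries

### A.1 Arrays

An *array* is an integer-valued function on $\{0,1\}^N$. It *ignores* a set $J$ of coordinates if it does not depend on them. It is then stored in $2^{N-|J|}$ entries. All entries in Sections A–C have $\mathrm{poly}(N)$ bits, and there $\widetilde O$ hides $\mathrm{poly}(N)$ factors. For a set $L$ of coordinates, $\Sigma_LT$ is the array obtained by summing $T$ over the coordinates in $L$.

A *relabeling with zone $\Omega$* is a map $\Phi$ that applies a bijection of $\{0,1\}^\Omega$ to the coordinates in $\Omega$ and fixes the others. Our relabelings and their inverses take $\mathrm{poly}(N)$ time to evaluate. We use three immediate properties.

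- If $T$ ignores $J$ and $J\cap\Omega=\emptyset$, then $T\circ\Phi$ ignores $J$.
- If $L\cap\Omega=\emptyset$, then $\Sigma_L(T\circ\Phi)=(\Sigma_LT)\circ\Phi$.
- Relabelings with disjoint zones commute.

### A.2 Swap actions

For $G\ge u\ge 1$, fix a linear map $\mathsf E:\mathbb F_2^u\to\mathbb F_2^{16G}$ that sends every nonzero vector to a word of weight at least $G$. To obtain one, build a greedy Gilbert–Varshamov code of length $8u$ and distance $u$ in $\widetilde O(2^{9u})$ time. Then repeat it $\lceil G/u\rceil$ times and pad with zeros.

**Definition A.1 (Swap action).** A swap action with parameters $(u,m,G)$ is an action of $\Gamma=(\mathbb F_2^u)^m$ on $\{0,1\}^N$. It uses the following pairwise disjoint sets of coordinates:

- a *counter* of $um$ coordinates, whose value we view as an element of $\Gamma$;
- one or more pairs $(P,P')$, where $P$ and $P'$ each consist of $m$ blocks of $16G$ coordinates.

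The element $\sigma=(\sigma_1,\dots,\sigma_m)$ adds $\sigma$ to the counter. In each pair, it also exchanges the $e$-th coordinates of the $\ell$-th blocks of $P$ and $P'$ whenever $\mathsf E(\sigma_\ell)_e=1$.

This is a group action because $\mathsf E$ is linear.

**Fact A.2.** For every subgroup $\Gamma'\le\Gamma$, there are a relabeling $\Phi$ and a set of $\log|\Gamma'|$ counter coordinates that $T\circ\Phi$ ignores for every $\Gamma'$-invariant array $T$. The zone of $\Phi$ consists of the counter and the blocks whose index $\ell$ has $\sigma_\ell\neq 0$ for some $\sigma\in\Gamma'$.

*Proof.* Write $\Gamma=\Gamma'\oplus\Gamma''$. Using bases of the two summands, read the counter bits of $w$ as a pair $(\sigma',\sigma'')$. To obtain $\Phi(w)$, overwrite the counter by $\sigma''$ and then apply $\sigma'$. The new counter $\sigma'+\sigma''$ determines both elements, so $\Phi$ is a bijection. If $T$ is invariant, then $T(\Phi(w))$ does not depend on $\sigma'$. ∎

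## B Compressing a Low Rank Matrix

**Lemma B.1.** Suppose that the following conditions hold.

- $1\le u\le t$, and $G\ge6(t+\log R)$ is a multiple of $u$.
- $F=\sum_{\mu=1}^R\alpha_\mu\beta_\mu$, where the given arrays $\alpha_\mu$ ignore $J_A$, the given arrays $\beta_\mu$ ignore $J_B$, and $J_A\cap J_B=\emptyset$.
- $\Omega_A\subseteq J_A$ and $\Omega_B\subseteq J_B$ each have at least $200G^3/u^2$ elements. Write $\Omega=\Omega_A\cup\Omega_B$.

Then in time $\widetilde O(4^u2^{N-t})$ we can compute a representation
$$F=\alpha\beta+T_1+\dots+T_r,\qquad r\le N4^u .$$
Here $\alpha$ ignores $J_A\setminus\Omega_A$ and $\beta$ ignores $J_B\setminus\Omega_B$. Each $T_e$ is given by a relabeling $\Phi_e$ with zone inside $\Omega$, together with the array $T_e\circ\Phi_e$, which ignores $G$ coordinates of $\Omega$.

*Proof.* We describe a stage that replaces $R$ by $R'=\lceil R/2^u\rceil$. Pad with zeros and write
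$$F=\sum_{g=1}^{2^u}F_g,\qquad F_g=\sum_{\mu=1}^{R'}\alpha_{g,\mu}\beta_{g,\mu}.$$

**The action.** Take a swap action with parameters $(u,m,5G)$, where $m=2G/u$, and with one pair $(P,P')$. Its counter and $P$ are unused coordinates of $\Omega_A$, and $P'$ consists of unused coordinates of $\Omega_B$.

Identify $\Gamma$ with the plane over $\mathbb F_{2^G}$. Choose $2^u$ distinct lines $\Gamma_g$ through the origin, and put $\Gamma^*=\bigcup_g(\Gamma_g\setminus\{0\})$. Each $\sigma\in\Gamma^*$ lies on exactly one of these lines, whose index we call $g(\sigma)$.

**The identity.** Define
$$Z_g(w)=\sum_{\sigma\in\Gamma_g}F_g(\sigma w),\qquad 
\alpha'_\mu(w)=\sum_{\sigma\in\Gamma^*}\alpha_{g(\sigma),\mu}(\sigma w),\qquad 
\beta'_\mu(w)=\sum_{\sigma\in\Gamma^*}\beta_{g(\sigma),\mu}(\sigma w).$$
Then
$$\begin{aligned}
F(w)&=\sum_gZ_g(w)-\sum_{\sigma\in\Gamma^*}F_{g(\sigma)}(\sigma w)\\
&=\sum_gZ_g(w)-\sum_{\mu=1}^{R'}\alpha'_\mu(w)\beta'_\mu(w)
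+\sum_{\substack{\sigma,\sigma'\in\Gamma^*\\ \sigma\ne\sigma'}}\sum_{\mu=1}^{R'}\alpha_{g(\sigma),\mu}(\sigma w)\,\beta_{g(\sigma'),\mu}(\sigma'w),
\end{aligned}$$
where the first step isolates $\sigma=0$ in each $Z_g$, and the second step expands $\alpha'_\mu\beta'_\mu$.

Each $Z_g$ is invariant under a group of order $2^G$. By Fact A.2, it is an array of the required kind.

Group the cross terms by the first index $\ell$ with $\sigma_\ell\ne\sigma'_\ell$, and by the two values $\gamma=\sigma_\ell$ and $\gamma'=\sigma'_\ell$. There are at most $m4^u$ groups. Let $p_e$ and $p'_e$ be the $e$-th coordinates of the $\ell$-th blocks of $P$ and $P'$.

- Since the arrays $\alpha_{g,\mu}$ ignore $P$, the first factor ignores $p_e$ if $\mathsf E(\gamma)_e=0$, and $p'_e$ otherwise.
- Since the arrays $\beta_{g,\mu}$ ignore $P'$, the second factor ignores $p'_e$ if $\mathsf E(\gamma')_e=0$, and $p_e$ otherwise.

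The two factors therefore ignore a common coordinate whenever $\mathsf E(\gamma)_e\ne\mathsf E(\gamma')_e$. So the sum of each group ignores $5G$ coordinates of $\Omega$, with no relabeling.

The arrays $\alpha'_\mu$ and $\beta'_\mu$ ignore all coordinates of $J_A$ and $J_B$, respectively, that are still unused. We continue with $\sum_\mu(-\alpha'_\mu)\beta'_\mu$.

**Counting.** After at most $G/u$ stages, one product remains. A stage uses at most $80mG+2G\le162G^2/u$ coordinates from each of $\Omega_A$ and $\Omega_B$. Hence at least $5G$ coordinates of each stay unused throughout. The number of arrays produced is at most $(G/u)(2^u+m4^u)\le N4^u$.

**Time.** In one stage, direct summation gives all $\alpha'_\mu$, all $\beta'_\mu$ and all groups of cross terms in time $\widetilde O(2^{N-5G}\cdot2^{4G}R)\le\widetilde O(2^{N-t})$.

For $Z_g\circ\Phi$, choose $2G$ unused coordinates in each of $\Omega_A$ and $\Omega_B$, and fix all other coordinates. What remains is a matrix product with outer dimensions $2^{2G}$ and inner dimension at most $R2^G\le2^{2G}$. By Fact 3.1, the $2^{N-G}$ entries cost
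$$\widetilde O\big(2^{N-G}(R2^G)^{0.81}\big)\le\widetilde O(2^{N-t}),$$
because $0.19G\ge t+\log R$. ∎

## C Summing Products

Section C.1 shows how to move ignored coordinates. Section C.2 uses this to sum a product of many arrays. Section C.3 handles different moduli.

### C.1 Moving the ignored coordinates

**Lemma C.1.** Suppose that the following conditions hold.

- $1\le u\le t\le\rho\le G$ and $m\ge\rho/u+h$.
- $J_1,\dots,J_h,P_1,\dots,P_h$ are disjoint sets, each of at least $20mG$ coordinates.
- For each $s\in[h]$, the given array $T_s$ ignores $J_s$.

Then $T_1\cdots T_h$ is a sum of at most $(m2^u)^h$ terms $Z\prod_{s\in S}Y_s$, where $S\subseteq[h]$, and $Z=1$ if $S=[h]$. Each term comes with a relabeling $\Phi$, a set $H_0\subseteq J_1$ of size $\rho$, and sets $H_s\subseteq P_s$ of size $G$ for all $s\in[h]$, such that:

- the zone of $\Phi$ lies in $\bigcup_s(J_s\cup P_s)$ and avoids $H_1,\dots,H_h$;
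- $Z\circ\Phi$ ignores $H_0$, and $Y_s$ ignores $H_s$ for $s\in S$.

The arrays $Z\circ\Phi$ and $Y_s$ can be computed in $\widetilde O(2^{N-t})$ time per term.

*Proof.* Take a single swap action with parameters $(u,m,G)$ and $h$ pairs. The $s$-th pair consists of a subset of $P_s$ and a subset of $J_s$. The counter lies in $J_1$.

Let $Z_s(w)=\sum_{\sigma\in\Gamma}T_s(\sigma w)$. For $\ell\in[m]$ and nonzero $\gamma\in\mathbb F_2^u$, let $Y_{s,\ell,\gamma}(w)$ be the sum of $-T_s(\sigma w)$ over those $\sigma$ whose first nonzero component is $\sigma_\ell=\gamma$. Then
$$T_s=Z_s+\sum_{\ell,\gamma}Y_{s,\ell,\gamma},$$
a sum of at most $m2^u$ arrays. Consider the coordinates in the $\ell$-th block of $P_s$ at which $\mathsf E(\gamma)$ is $1$. Every $\sigma$ occurring in $Y_{s,\ell,\gamma}$ moves them into $J_s$, so $Y_{s,\ell,\gamma}$ ignores them. There are at least $G$ of them.

Expand the product over $s$. In a given term, let $S$ be the set of $s$ for which some $Y_s=Y_{s,\ell_s,\gamma_s}$ was chosen. For $s\in S$, let $H_s$ consist of $G$ of the coordinates just described. For $s\notin S$, put $\ell_s=1$ and let $H_s$ be any $G$ coordinates of the first block of $P_s$.

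The array $Z=\prod_{s\notin S}Z_s$ is $\Gamma$-invariant. Apply Fact A.2 to
$$\Gamma'=\{\sigma:\sigma_{\ell_s}=0\text{ for all }s\in[h]\}.$$
We have $\log|\Gamma'|\ge u(m-h)\ge\rho$, which gives $H_0$. The zone avoids every block with an index $\ell_s$, and hence avoids every $H_s$.

At least $3mG\ge um+t$ coordinates of $J_s$ are untouched by the action. Both $Z_s$ and $Y_{s,\ell,\gamma}$ ignore them, so direct summation over $\Gamma$ takes $\widetilde O(2^{N-t})$ time. Each output array has at most $2^{N-t}$ entries. ∎

### C.2 Products of many arrays

**Lemma C.2.** There are integers $\Lambda_k=2^{O(\log^2k)}$ and an absolute constant $c$ with the following property. Suppose that:

- $k\ge2$ and $t\ge ck^4$;
- the given arrays $T_1,\dots,T_k$ ignore disjoint sets of $\Lambda_kt$ coordinates each;
- $L$ is a further disjoint set of $t$ coordinates.

Then $\Sigma_L(T_1\cdots T_k)$ can be computed in time $\widetilde O(2^{N-0.17t})$.

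*Proof.* Put $\Lambda_2=1$. For $k=2$, the task consists of $2^{N-3t}$ products of $2^t\times2^t$ matrices. By Fact 3.1, it takes time $\widetilde O(2^{N-0.19t})$.

For $k\ge3$ we reduce to instances with $k'<k$ arrays. Let $k'=2$ if $k=3$, and $k'=\lceil\log k\rceil+1$ otherwise. Set
$$u=\Big\lfloor \frac{t}{40k^3}\Big\rfloor,\qquad \rho=\Lambda_{k'}t,\qquad m=100k^3\Lambda_{k'},\qquad \Lambda_k=(20m)^{\lceil\log k\rceil}\Lambda_{k'} .$$
Then $m\ge\rho/u+k$. Also
$$\log\Lambda_k= O(\log^2k)+(\lceil\log k\rceil+1)\log\Lambda_{k'}.$$
For large $k$ we have $(\lceil\log k\rceil+1)\log^2k'\le\frac12\log^2k$, so induction gives $\log\Lambda_k=O(\log^2k)$. In particular, $m\le2^u$ if $c$ is large enough.

**The case $k=3$.** Apply Lemma C.1 to $T_1,T_2$ with $G=\rho$, taking both $P_1$ and $P_2$ inside the set ignored by $T_3$. After multiplication by $T_3$, each term has one of the forms
$$(T_3Y_1)\cdot Y_2,\qquad (T_3Y_1)\cdot Z,\qquad (T_3Y_2)\cdot Z,\qquad T_3\cdot Z .$$
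After relabeling, each is a product of two arrays that ignore disjoint sets of size $\rho$.

**The case $k\ge4$.** Call all $k$ arrays *active*, and perform $\lceil\log k\rceil$ rounds. Suppose that the active arrays ignore sets of size $20mG$ at the start of a round. Pair them up, leaving at most one unpaired. Apply Lemma C.1 to the first members of all pairs, taking $P_s$ to be the set ignored by the second member of the $s$-th pair.

In each resulting term, multiply $Y_s$, if present, into that second member. Relabel all arrays by $\Phi$, and set $Z$ aside as a *passive* array. The number of active arrays has halved, rounding up, and each of them ignores $G$ coordinates. All ignored sets remain disjoint. Later zones lie inside the sets ignored by active arrays, so they avoid $L$ and the sets ignored by passive arrays.

At the end there are one active array and $\lceil\log k\rceil$ passive arrays. These $k'$ arrays ignore disjoint sets of size $\rho=\Lambda_{k'}t$.

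**Time.** In both cases, the values of $h$ in the successive applications of Lemma C.1 sum to $k-1$. So the number of instances created is at most
$$(m2^u)^{k}\le2^{2uk}\le2^{t/(20k^2)}.$$
The value of $k$ strictly decreases along the recursion, and $\sum_{k\ge3}1/(20k^2)<0.02$. Thus we end with at most $2^{0.02t}$ instances with two arrays. Building an instance and undoing the relabeling on its answer cost $\widetilde O(2^{N-t})$. An application of Lemma C.1 adds only $O(hN)$ to the total bit length of the factors, so entries keep $\mathrm{poly}(N)$ bits. ∎

### C.3 Products over different moduli

Let $n$ be a power of two. A *block sum* of an $n\times n$ matrix is the sum of one row over one of the $n/2^t$ blocks of $2^t$ consecutive columns.

**Lemma C.3.** There is an absolute constant $c$ with the following property. Suppose that:

- $\kappa\ge2$ and $c\kappa^4\log\log n\le t\le2^{-c\log^2\kappa}\log n$;
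- $f_1,\dots,f_\kappa\in\{0,1\}^{n\times n}$;
- for each $s$, we are given a modulus $2^t<Q_s\le n$ and a representation
$$f_s(i,j)\equiv\sum_{\mu=1}^R\alpha_{s,\mu}(i)\beta_{s,\mu}(j)\pmod{Q_s},\qquad R\le2^{\kappa^3t}.$$

Then all block sums of the entrywise product $f_1\cdots f_\kappa$ can be computed in time $\widetilde O(n^22^{-0.15t})$.

*Proof.* View $(i,j)$ as a string of $N=2\log n$ bits, and let $L$ be the lowest $t$ column bits. Put $u=\lfloor t/(200\kappa)\rfloor$. Let $G$ be the least multiple of $u$ that is at least $(\Lambda_{\kappa+2}+12\kappa^3)t$.

Reserve $G$ row bits and $G$ column bits. For each $s$, choose a set $\Omega_s$ of $200G^3/u^2$ row bits and equally many column bits. All these sets together have $2^{O(\log^2\kappa)}t$ elements, so they can be chosen disjoint from each other and from $L$.

Apply Lemma B.1 to the $s$-th representation, with $J_A$ the column bits, $J_B$ the row bits and $\Omega=\Omega_s$. Reduce all resulting arrays modulo $Q_s$ and split them into binary digits. This gives
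$$f_s\equiv\sum_{g\in\mathcal G_s}c_g\,g\pmod{Q_s},\tag{1}$$
where each $c_g$ is a power of two and each $g$ is a $0/1$ array. Each $g$ is either a digit of some $T_e$, or a digit of $\alpha$ times a digit of $\beta$. By the lower bound on $t$, we have $|\mathcal G_s|\le(N4^u+1)N^2\le2^{4u}$.

For $0\le s\le\kappa$ and $g_1\in\mathcal G_1,\dots,g_s\in\mathcal G_s$, define
$$S(g_1,\dots,g_s)=\Sigma_L(g_1\cdots g_s\,f_{s+1}\cdots f_\kappa).$$
All entries of this array lie in $[0,2^t]$. By (1),
$$S(g_1,\dots,g_{s-1})\equiv\sum_{g\in\mathcal G_s}c_g\,S(g_1,\dots,g_{s-1},g)\pmod{Q_s}.$$
Since $Q_s>2^t$, this congruence determines the left side exactly. So we recover the desired array, which has $s=0$, from the at most $2^{4u\kappa}\le2^{0.02t}$ arrays with $s=\kappa$.

Fix $g_1,\dots,g_\kappa$. Their relabelings have disjoint zones, so we apply them all together. We then have three kinds of factors.

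- The product of the $\alpha$-digits ignores the reserved column bits.
- The product of the $\beta$-digits ignores the reserved row bits.
- Each remaining $g_s$ ignores $G$ bits of $\Omega_s$.

After padding with all-ones arrays, Lemma C.2 applies with $k=\kappa+2$. It takes time $\widetilde O(n^22^{-0.17t})$ for each choice of $g_1,\dots,g_\kappa$. ∎

## D From Halfspaces to Small Primes

We use three kinds of predicates on pairs $(i,j)$. In each, $\alpha(i),\beta(j)\in\mathbb Z^D$ are explicitly given, and $D$ is called the *length*.

- An *equation* is $\langle\alpha(i),\beta(j)\rangle=0$. It has *bound* $U$ if the left side always has absolute value below $U$.
- A *test* modulo $q$ is $\langle\alpha(i),\beta(j)\rangle\equiv0\pmod q$.
- A *system* is a conjunction of tests. Its *weight* is the sum of the logarithms of their moduli.

A nonzero right side can be absorbed at the cost of one extra coordinate. Throughout, $C=10^6$.

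### D.1 From a halfspace to equations

This step adapts the usual decomposition of thresholds into exact thresholds [HP10].

**Lemma D.1.** Let $\tau,z\ge 1$, and let $x_i,y_j\in\mathbb Z^d$ have entries of absolute value below $2^{\tau z}$. Then $\mathbf 1[\langle x_i,y_j\rangle\ge0]$ is a sum of $\mathrm{poly}(dz)2^{4\tau}$ equations of length $dz+1$ and bound $(d2^{\tau z})^{O(1)}$.

*Proof.* Write each entry with $z$ signed digits in base $2^\tau$. Then $\langle x_i,y_j\rangle=\sum_{e=0}^{2z-2}2^{\tau e}S_e$, where $S_e$ is bilinear in the digits and $|S_e|\le M:=dz4^\tau$.

Put $P_{2z-1}=0$ and $P_e=2^\tau P_{e+1}+S_e$, so that $P_0=\langle x_i,y_j\rangle$. If $|P_{e+1}|>M$, then $|P_e|>M$ and the two have the same sign.

Call a triple $(e,p,s)$ *admissible* if $0\le e\le2z-2$, $|p|,|s|\le M$, and either $e=0$ or $|2^\tau p+s|>M$. For each $(i,j)$, exactly one admissible triple has $P_{e+1}=p$ and $S_e=s$. Its $e$ is the least index with $|P_{e+1}|\le M$, and $P_0$ has the sign of $2^\tau p+s$.

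The two conditions $P_{e+1}=p$ and $S_e=s$ are equivalent to the single equation
$$(2M+1)P_{e+1}+S_e=(2M+1)p+s.$$
Its left side is linear in the $dz$ digits of $x_i$. Sum these equations over the admissible triples with $2^\tau p+s\ge0$. ∎

### D.2 Splitting a large modulus

The Chinese remainder theorem shrinks moduli, but a bounded number of applications cannot make them independent of $n$. The next lemma removes the remaining dependence.

**Lemma D.2.** There is an absolute constant $c_0$ with the following property. Let $H$ be a power of $p_0$, let $\nu\in\{2,4,8,\dots\}$, and suppose that $M:=c_0D\log H$ satisfies $1\le M<H$. Put $h=\lceil\log H\rceil+1$.

Then there are maps $\phi_e,\psi_e:\mathbb Z/H^\nu\to(\mathbb Z/H^2)^h$ for $e\in[\nu]$, and a set $\mathcal V\subseteq(\mathbb Z/H^2)^\nu$ of size at most $M^\nu$, such that for all $x,y\in(\mathbb Z/H^\nu)^D$,
$$\langle x,y\rangle=0\iff\Big(\sum_{l=1}^D\langle\phi_e(x_l),\psi_e(y_l)\rangle\Big)_{e\in[\nu]}\in\mathcal V .$$
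If $D\le H$, they can be found in time $\exp(H^{O(\nu)})$.

*Proof.* Take the field of degree $\nu$ from Fact 3.2. Fix one prime ideal above $p_0$, and let $\mathfrak a$ be its power of norm $H^\nu$. Complete splitting gives ring isomorphisms
$$\mathcal O/\mathfrak a\cong\mathbb Z/H^\nu,\qquad \mathcal O/H^2\mathcal O\cong(\mathbb Z/H^2)^\nu .$$

By Fact 3.3, a residue $x\in\mathcal O/\mathfrak a$ has a lift $\xi$ with $\|\xi\|_2\le\varrho H$. Choose $\xi_0\equiv\xi\pmod{2\mathcal O}$ with $\|\xi_0\|_2\le2\varrho$, replace $\xi$ by $(\xi-\xi_0)/2$, and repeat. After $h-1$ steps the remainder has norm at most $3\varrho$. Therefore
$$x\equiv\sum_{r=0}^{h-1}2^r\xi_r(x)\pmod{\mathfrak a},\qquad\|\xi_r(x)\|_2\le3\varrho .$$
For a residue $y$, let $\eta_r(y)$ be a lift of $2^ry$ with $\|\eta_r(y)\|_2\le\varrho H$. For vectors $x,y$, put
$$S=\sum_{l=1}^D\sum_{r=0}^{h-1}\xi_r(x_l)\,\eta_r(y_l).$$
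Then $S\equiv\langle x,y\rangle\pmod{\mathfrak a}$, and $\|S\|_1\le M_0H$ with $M_0=3\varrho^2Dh$. Choose $c_0$ so that $2M_0+1\le M$.

Distinct elements of $\mathfrak a$ are at $\|\cdot\|_1$-distance at least $H$. By a volume argument in real dimension $\nu$, at most $(2M_0+1)^\nu$ of them have norm at most $M_0H$. Let $\mathcal V$ be the set of their images modulo $H^2\mathcal O$.

Nonzero elements of $H^2\mathcal O$ have norm at least $H^2>2M_0H$. Hence $S\in\mathfrak a$ if and only if the image of $S$ lies in $\mathcal V$. Let $\phi_e(x)$ and $\psi_e(y)$ list the $e$-th components of the $\xi_r(x)$ and the $\eta_r(y)$ under the second isomorphism. This proves existence.

The statement concerns only finite tables. There are $\exp(H^{O(\nu)})$ candidates, and each can be checked on all $H^{2\nu D}$ pairs $(x,y)$. Exhaustive search therefore meets the time bound. ∎

### D.3 From one test to small primes

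**Lemma D.3.** Let $t\le\log n$ and $2\le D_0\le\mathrm{polylog}(n)$, and suppose that $t/\log D_0$ exceeds a sufficiently large absolute constant. Then a test of length $D_0$ with modulus in $[4^t,2\cdot4^t]$ is a sum of at most $2^{0.02t}$ systems. Each system has $O(t)$ tests of length $D_0^{O(1)}$, and its moduli are primes of size $O(\log D_0)$. Each can be constructed in time $n^{1+o(1)}$.

*Proof.* Let $W=(c_1D_0)^{2C}$ for a large absolute constant $c_1$. We perform at most four rounds, and all moduli entering a round are at least $W$. Every length $D$ that occurs is $O(D_0\log W)$, with a constant independent of $c_1$. So we may assume throughout that
$$2CD\le W^{1/C},\qquad c_0D\log(p_0W)\le W^{1/C}.\tag{2}$$

**Lifting a test.** A round first turns each test, with modulus $q\ge W$, into equations. Reduce $\alpha(i)$ modulo $q$, and write each entry with $C$ digits $\alpha_{l,e}$ in base $g=\lceil q^{1/C}\rceil$. The integer
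$$S=\sum_{l,e}\alpha_{l,e}\cdot(g^e\beta_l\bmod q)$$
is congruent to $\langle\alpha,\beta\rangle$ and lies in $[0,CDgq)$. So the test is the sum of the equations $S=rq$ for $0\le r<CDg$. By (2), there are at most $q^{2/C}$ of them, and they have bound $q^2$.

**Replacing an equation.** The round then replaces each equation in one of three ways.

- **(a)** For successive primes, take the least power that is at least $W$. Stop when the product reaches $q^2$. The equation equals the system with these moduli, which lie in $[W,W\cdot O(\log^2q)]$.
- **(b)** Take a power $H\in[W,p_0W)$ of $p_0$, and the least $\nu\in\{2,4,\dots\}$ with $H^\nu\ge q^2$. Then $H^\nu\le q^4$, and the equation holds if and only if it holds modulo $H^\nu$. By Lemma D.2 and (2), it is a sum of at most $H^{\nu/C}\le q^{4/C}$ systems, one for each element of $\mathcal V$. Each has $\nu$ tests modulo $H^2$.
- **(c)** Take successive primes until their product reaches $q^2$. The equation equals the system with these moduli. By Chebyshev's estimate, they are all $O(\log q)$.

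In every case, a test modulo $q$ becomes a sum of at most $q^{6/C}$ systems of weight at most $8\log q$. Multiplying out, a system of weight $w$ becomes a sum of at most $2^{6w/C}$ systems of weight at most $8w$.

**The schedule.** Perform two rounds of type (a). The moduli are then at most $W\cdot O(\log^2(Wt))$. If $W\ge\log t$, this is $W^{O(1)}$.

If $W<\log t$, the moduli are $O(\log^3t)$, and we perform a round of type (b). Its exhaustive search takes time $\exp((\log\log n)^{O(1)})=n^{o(1)}$. Afterwards the moduli are again $W^{O(1)}$.

Finish with a round of type (c), which produces primes of size $O(\log W)=O(\log D_0)$.

The initial weight is at most $3t$, so the final weight is at most $3\cdot8^4t$. The logarithm of the number of systems is at most $(6/C)\cdot3t\cdot(1+8+64+512)\le0.02t$. Each lifting multiplies the length by at most $C+1$, and the single use of (b) multiplies it by $O(\log W)$. This confirms the bound on the lengths used in (2). ∎

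### D.4 Low rank representation for one prime

The next lemma is a form of modulus amplification; compare [BT94, Wil06, CW16].

**Lemma D.4.** Let $f$ be a conjunction of $m$ tests of length at most $D$ modulo a prime $p$, and let $r\ge1$. Then $f(i,j)$ is congruent modulo $p^r$ to a sum of at most $R=(3Dp)^{(m+r)p}$ products $\alpha(i)\beta(j)$. These can be listed in time $nR\cdot\mathrm{poly}(m,r,D,p)$.

*Proof.* Reduce all vector entries to $[0,p)$, and let $z_e\ge0$ be the $e$-th inner product. Then $f=\varphi(z_1,\dots,z_m)$, where $\varphi$ indicates that all its arguments are divisible by $p$. Let $\Delta_e$ be the forward difference in the $e$-th argument. Newton's formula gives
$$\varphi(z)=\sum_{k_1,\dots,k_m\ge0}(\Delta_1^{k_1}\cdots\Delta_m^{k_m}\varphi)(0)\prod_{e=1}^m\binom{z_e}{k_e}.$$

On $p$-periodic functions, $(1+\Delta)^p=1$. So $\Delta^p$ equals $p\Delta$ times an integer polynomial in $\Delta$. By induction, $\Delta^k$ contributes at least $k/(p-1)-1$ factors of $p$. Thus every term with $\sum_ek_e>(m+r)p$ vanishes modulo $p^r$.

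Write the vector entries in unary. Each $z_e$ becomes a sum of at most $Dp^2$ Boolean products, each of a function of $i$ and a function of $j$. The number $\binom{z_e}{k}$ is the $k$-th elementary symmetric polynomial in these products.

We obtain a multilinear polynomial of degree at most $(m+r)p$ in at most $(m+r)Dp^2$ variables. It has at most $R$ monomials, by the bound $\sum_{k\le K}\binom Mk\le(3M/K)^K$. Each monomial has the form $\alpha(i)\beta(j)$, and its coefficient is a product of $m$ one-variable differences. ∎

## E Putting It Together

### E.1 Counting points in halfspaces

**Theorem E.1.** Let $a\ge1$ be a constant and $d\le\log^an$. Suppose that we are given integer vectors $x_1,\dots,x_n,y_1,\dots,y_n\in[-n^a,n^a]^d$ and $v\in\{0,1\}^n$. Then the $n$ sums
$$\sum_{j=1}^nv_j\,\mathbf 1[\langle x_i,y_j\rangle\ge0]$$
can be computed in time $O(n^{2-\delta(a,d)})$, with failure probability at most $n^{-3}$.

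*Proof.* We may assume that $n$ is a power of two and is large in terms of $a$. Put
$$\lambda=\log\log(4ad)\ge1,\qquad\theta=2^{-A\lambda^2},\qquad t=\lfloor\theta\log n\rfloor,$$
where $A$ is an absolute constant chosen below. Since $d\le\log^an$, we have $t=(\log n)^{1-o(1)}$. Hence every $\mathrm{polylog}(n)$ factor is $2^{o(t)}$.

**Step 1.** Apply Lemma D.1 with $\tau=\lfloor t/C\rfloor$ and $z=O(a/\theta)$. This gives at most $2^{0.02t}$ equations of length $D_0=O(ad/\theta)$ and bound $n^{O(a)}$.

**Step 2.** Choose a uniformly random prime in $[4^t,2\cdot4^t]$, and replace each equation by the test modulo that prime. A nonzero integer of size $n^{O(a)}$ is divisible by this prime with probability $O(a\log n/4^t)$.

For a fixed row and block, take a union bound over the $2^t$ columns and all equations. The block sum is unchanged with probability at least $0.9$. We repeat Steps 2–4 independently $O(\log n)$ times and take the majority value of each block sum.

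**Step 3.** Apply Lemma D.3 to each test. In total there are at most $2^{0.04t}$ systems. In each system, group the tests by their prime $p$, and apply Lemma D.4 with $r=t+1$. Absorb $v_j$ into one of the factors, and pad with all-ones matrices.

For some $\kappa=\Theta(\log D_0)$, each system is now a product of $\kappa$ Boolean matrices. Their moduli lie in $(2^t,\kappa^{t+1}]$, and their representations have
$$\log R=O(t\log^2D_0)\le\kappa^3t.$$

**Step 4.** We check the conditions of Lemma C.3. Since $\log D_0=O(2^\lambda+A\lambda^2)$, we have $\log\kappa=O(\lambda+\log A)$. For a large enough absolute constant $A$, it follows that $c\log^2\kappa\le A\lambda^2$. This is the required upper bound on $t$. Enlarging $A$ also gives $R\le\sqrt n$ and $\kappa^{t+1}\le n$. The lower bound on $t$ holds because $\kappa=O(\log\log n)$.

Lemma C.3 gives the block sums of every system. We add them over the systems, take the majorities from Step 2, and add the blocks of each row. The total time is
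$$2^{0.04t}\cdot\widetilde O\big(n^{1.5}+n^22^{-0.15t}\big)=O(n^{2-\theta/10}).\qquad∎$$

Replacing $a$ by $O(a)$ or $d$ by $d+O(1)$ changes only the constant $A$ in $\delta(a,d)$. Integer weights $v_j$ with $\mathrm{polylog}(n)$ bits cost $\mathrm{polylog}(n)$ calls, one for each sign and binary digit.

### E.2 Forward computation

**Theorem E.2 (Main result, formal version of Theorem 1.3, forward computation).** Let $a\ge1$ be a constant and $d\le\log^an$. The problem of Definition 1.1 can be solved in time $O(n^{2-\delta(a,d)})$, with failure probability at most $n^{-2}$.

*Proof.* Scale the rows of $Q$ and $K$ to integer vectors $x_i$ and $y_j$. The scores are $s_{ij}=\langle x_i,y_j\rangle/(d4^b)$. Let $\delta_0$ be the saving of Theorem E.1 for dimension $d+1$ and entries of size $n^{O(a)}$.

Find all row maxima by simultaneous binary search, using the extra coordinate for the thresholds. Put $u_{ij}=\max_{j'}s_{ij'}-s_{ij}\ge0$. For a column $v$ of $V$, the $i$-th output is
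$$\frac{\sum_je^{-u_{ij}}v_j}{\sum_je^{-u_{ij}}}.$$
The denominator is at least $1$, and $|v_j|\le 2^b$. It therefore suffices to approximate each $e^{-u_{ij}}$ to within a suitable $\varepsilon=n^{-O(a)}$ and to sum the approximations exactly. We treat the denominator as the case $v=\mathbf 1_n$.

Let $h=\Theta(n^{-\delta_0/2})$ be a power of two. For $0\le r<\lceil\ln(1/\varepsilon)/h\rceil$, consider the slab $rh\le u_{ij}<(r+1)h$. Pairs outside all slabs have $e^{-u_{ij}}\le\varepsilon$ and are dropped. On the $r$-th slab, use the Taylor polynomial of $e^{-u}$ at $rh$, with $e^{-rh}$ rounded to $O(a\log n)$ bits. Degree $g=O(a/\delta_0)$ gives error at most $\varepsilon$.

For fixed $i$ and $r$, this is a polynomial of degree $g$ in $y_j$. It has at most $(d+1)^g$ monomials. For each monomial $\pi$, we need the sum of $v_j\pi(y_j)$ over the slab. After scaling, this is a difference of two halfspace sums with integer weights of $\mathrm{polylog}(n)$ bits. Theorem E.1 computes it for all $i$ at once.

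We have $(d+1)^g=2^{(\log n)^{o(1)}}$, whereas $n^{\delta_0}=2^{(\log n)^{1-o(1)}}$. So the number of calls is
$$n^{\delta_0/2}(d+1)^g\,\mathrm{polylog}(n)=O(n^{2\delta_0/3}).$$
The total time is $O(n^{2-\delta_0/3})$, and a union bound gives the failure probability. ∎

### E.3 Backward computation

**Theorem E.3 (Main result, formal version of Theorem 1.3, backward computation).** Let $a\ge1$ be a constant and $d\le\log^an$. The problem of Definition 1.2 can be solved in time $O(n^{2-\delta(a,d)})$, with failure probability at most $1/n$.

*Proof.* Put $f=f(A_1X,A_2)$, $h=A_3Y$ and $c=fh-E$. By the chain rule, as computed in [AS24],
$$\frac{\mathrm dL}{\mathrm dX}=\frac1dA_1^\top pA_2,\qquad p_{ij}=f_{ij}\sum_{e=1}^dc_{ie}\big(h_{je}-(fh)_{ie}\big).$$
Define $U\in\mathbb R^{n\times d^2}$ by $U_{j,(e,l)}=h_{je}(A_2)_{jl}$. Then
$$(pA_2)_{il}=\sum_{e=1}^dc_{ie}\Big((fU)_{i,(e,l)}-(fh)_{ie}\,(fA_2)_{il}\Big).$$

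The matrices $A_1X$, $h$ and $U$ can be computed exactly in $\widetilde O(n)$ time, and their entries have $O(a\log n)$ bits. With $d+2$ calls to Theorem E.2, we compute $fU$, $fh$ and $fA_2$ to accuracy $n^{-a'}$, where $a'=O(a)$.

The displayed formulas then take $\widetilde O(n)$ time to evaluate. All quantities in them have magnitude $n^{O(a)}$, so they magnify the error by at most $n^{O(a)}$. Taking $a'$ to be a sufficiently large multiple of $a$ gives accuracy $n^{-a}$. ∎
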